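# A short proof of the coderivative formulas for efficient point maps in parametric vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Xue's theorem on the coderivatives of the efficient point map of a finite-dimensional parametric vector optimization problem. The objective is Lipschitz near the reference point and continuous at the reference feasible points. The constraint map is compact at the reference parameter and has a locally closed graph and a nonsingular strict derivative. The reference efficient value is attained at only one feasible point. The continuity and closedness assumptions are tacit in the original proof, and examples show that the theorem is false without either. Under the same assumptions, the limiting formula is exact for every strictly differentiable objective, and the efficient solution map coincides locally with the constraint map.

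**MSC:** 49K40; 90C29; 49J53

**Keywords:** Parametric vector optimization; Efficient point map; Efficient solution map; Coderivative; Aubin property

## 1 Introduction

Let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^s$ be an objective map, $C:\mathbb R^m\rightrightarrows\mathbb R^n$ a constraint map, and $K\subset\mathbb R^s$ a pointed closed convex cone. We study the problem

$$\operatorname{Min}_K\{f(p,x)\mid x\in C(p)\} \tag{1}$$

with parameter $p$, where $\operatorname{Min}_K A=\{y\mid (y-K)\cap A=\{y\}\}$. Its feasible value map and efficient point map are

$$F(p):=f(p,C(p)),\qquad \mathcal F(p):=\operatorname{Min}_K F(p), \tag{2}$$

and its efficient solution map is

$$S(p):=\{x\in C(p)\mid f(p,x)\in\mathcal F(p)\}. \tag{3}$$

Our purpose is to simplify the proof of the main theorem of Xue [14, Theorem 3.1], which describes the coderivatives of $\mathcal F$ through those of $f$ and $C$.

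The sensitivity of (1) was first studied with tangent derivatives; see Tanino [13] and Shi [12], and Bao and Cao [1] for recent second-order results. Coderivatives were used by Huy, Mordukhovich and Yao [6], Chuong and Yao [5], Chuong [4], and Xue, Li, Liao and Yao [15]. The formulas in [4, 5, 15] concern dual vectors that are uniformly positive on $K$. Xue's theorem covers all dual vectors, at the price of a nonsingularity condition on the strict derivative of $C$.

The proof in [14] has several layers. It transfers nonsingularity from $C$ to $F$, applies a theorem of Levy [8] to both maps, and uses an order semicontinuity result of Li and Xue [9] to compare $\mathcal F$ with $F$. It then verifies inner semicontinuity and the existence of an upper Lipschitzian selection for an auxiliary map, in order to invoke four results from [15]. We know of no later proof. The argument of Lafhim and Zemkoho [7, Theorem 4.1] for a related estimate follows the same route; see Remark 3.2.

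We work instead in the decision space. Every feasible point whose value is at least as good as a nearby value must lie near the reference solution, and there each parameter has at most one feasible point. So the graph of $\mathcal F$ is locally a bi-Lipschitz image of the graph of $C$. The Fréchet formulas can then be read from the definition, and the limiting estimate needs one quadratic penalization. No domination property, order semicontinuity or selection is involved, and no result is quoted without proof.

The idea of comparing $\mathcal F$ with $F$ through local single-valuedness is Xue's. The first step of Proposition 3.1 is the usual argument for Levy's criterion [8, Theorem 1.3]; see also [11, Theorem 9.54]. Transferring normals to an image set is a standard device [2, 11]. Lemma 3.1 is a form of the classical sum rule, proved by the classical decoupling of variables [3, 10]. Our contribution is the direct localization and the short derivation built on it.

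Two assumptions used in the proof in [14] are absent from a literal reading of its statement: continuity of $f$ away from the reference point, and local closedness of the graph of $C$. We state both and show that neither can be omitted.

Section 2 fixes the notation. Section 3 proves the theorem, removes the regularity assumption from its last formula, and characterizes the Aubin property of $\mathcal F$. Section 4 treats $S$.

## 2 Basic definitions and preliminaries

All spaces, including products, carry the Euclidean norm, and $B_r(u)$ is the closed ball with center $u$ and radius $r$. We write $u'\xrightarrow{\Omega}u$ for convergence within $\Omega$. The statement "$a(u')\le o(\|u'-u\|)$ as $u'\xrightarrow{\Omega}u$" means that, for every $\varepsilon>0$, we have $a(u')\le\varepsilon\|u'-u\|$ for all $u'\in\Omega$ near $u$. The following notions are standard [10, 11].

**Definition 2.1** Let $u\in\Omega\subset\mathbb R^d$. The Fréchet normal cone $\hat N(u,\Omega)$ consists of the vectors $u^*$ such that $\langle u^*,u'-u\rangle\le o(\|u'-u\|)$ as $u'\xrightarrow{\Omega}u$. The limiting normal cone $N(u,\Omega)$ consists of the limits of sequences $u_k^*\in\hat N(u_k,\Omega)$ with $u_k\xrightarrow{\Omega}u$.

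**Definition 2.2** The Fréchet and limiting coderivatives of a set-valued map $G$ at $w\in\operatorname{gph}G$ are

$$\hat D^*G(w)(y^*)=\{u^*\mid (u^*,-y^*)\in\hat N(w,\operatorname{gph}G)\},$$

$$D^*G(w)(y^*)=\{u^*\mid (u^*,-y^*)\in N(w,\operatorname{gph}G)\}.$$

The map $G$ is *regular* at $w$ if they agree. For a single-valued map $h$ we write $u$ in place of $w=(u,h(u))$.

**Definition 2.3** The strict (paratingent) derivative of $G$ at $w\in\operatorname{gph}G$ is defined as follows: $v\in D_*G(w)(u)$ if $(w_k'-w_k)/t_k\to(u,v)$ for some $w_k,w_k'\to w$ in $\operatorname{gph}G$ and some positive $t_k\to0$. The map $G$ is *compact* at $u$ if, whenever $u_k\to u$ and $v_k\in G(u_k)$, a subsequence of $(v_k)$ converges to a point of $G(u)$.

A map $h$ is strictly differentiable at $u$ if, for every $\lambda>0$, the map $h-\nabla h(u)$ is $\lambda$-Lipschitz around $u$. We record three familiar facts.

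**Proposition 2.1** *Let $h:\mathbb R^d\to\mathbb R^s$ be Lipschitz around $u$.*

(a) *We have $u^*\in\hat D^*h(u)(y^*)$ if and only if*

$$\langle u^*,u'-u\rangle-\langle y^*,h(u')-h(u)\rangle\le o(\|u'-u\|)\quad\text{as }u'\to u. \tag{4}$$

(b) *If $A$ is linear and $h-A$ is $\lambda$-Lipschitz around $u$, then $\|u^*-A^*y^*\|\le\lambda\|y^*\|$ for all $u^*\in\hat D^*h(u)(y^*)$.*

(c) *If $h$ is strictly differentiable at $u$, then $D^*h(u)(y^*)=\hat D^*h(u)(y^*)=\{\nabla h(u)^*y^*\}$.*

*Proof* Distances on the graph of $h$ are locally comparable to distances in its domain, which gives (a). For (b), put $u'=u+t(u^*-A^*y^*)$ in (4) and let $t\downarrow0$. In (c), the vector $\nabla h(u)^*y^*$ satisfies (4). It is the only element of $D^*h(u)(y^*)$, because (b) applies near $u$ with $A=\nabla h(u)$ and $\lambda$ arbitrarily small. □

## 3 Sensitivity analysis of the efficient point map

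Write $z=(p,x)$, $z'=(p',x')$, and so on, and put $\Phi(z):=(p,f(z))$. Fix $\bar z=(\bar p,\bar x)\in\operatorname{gph}C$ with $\bar y:=f(\bar z)\in\mathcal F(\bar p)$, and let $\bar w:=(\bar p,\bar y)$. Our assumptions are:

- **(A1)** $f$ is Lipschitz around $\bar z$ and continuous at each point of $\{\bar p\}\times C(\bar p)$.
- **(A2)** $C$ is compact at $\bar p$, and $\operatorname{gph}C$ is closed around $\bar z$.
- **(A3)** $\{x\in C(\bar p)\mid f(\bar p,x)=\bar y\}=\{\bar x\}$.
- **(A4)** $D_*C(\bar z)(0)=\{0\}$.

*Remark 3.1* Conditions (A3) and (A4) are exactly those of [14, Theorem 3.1]. Conditions (A1) and (A2) ask no more than its proof uses. That proof takes $C$ to be compact at every $p$ near $\bar p$, which implies (A2). It also passes to the limit in $f(p_k,x_k)$ at arbitrary points of $\operatorname{gph}C$ over those parameters. The printed hypotheses, however, mention $f$ only near $\bar z$ and require compactness only at points of $\operatorname{dom}C$. Examples 3.1 and 3.2 show that the theorem fails under that literal reading.

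The ordering cone enters only through the next proposition.

**Proposition 3.1** *Assume* (A1)–(A4). *There are a closed ball $W$ centered at $\bar z$, an open neighborhood $V$ of $\bar w$, and $L>0$ such that $\Gamma:=W\cap\operatorname{gph}C$ is compact and*

$$L^{-1}\|z'-z\|\le\|p'-p\|\le\|\Phi(z')-\Phi(z)\|\le L\|z'-z\|\quad\text{for all }z,z'\in\Gamma, \tag{5}$$

$$V\cap\operatorname{gph}\mathcal F=V\cap\operatorname{gph}F=V\cap\Phi(\Gamma). \tag{6}$$

*Proof* If the first inequality in (5) failed for all $W$ and $L$, there would be $z_k,z_k'\to\bar z$ in $\operatorname{gph}C$ with $t_k:=\|z_k'-z_k\|>k\|p_k'-p_k\|$. The unit vectors $(z_k'-z_k)/t_k$ would then have a cluster point $(0,v)$ with $v\ne0$, contrary to (A4). After shrinking $W$ and enlarging $L$, conditions (A1) and (A2) give the rest of (5) and the compactness of $\Gamma$.

We claim that, for some open neighborhood $V$ of $\bar w$,

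$$(p,y)\in V,\quad x\in C(p),\quad f(p,x)\in y-K\quad\Longrightarrow\quad(p,x)\in\Gamma. \tag{7}$$

Otherwise there are $(p_k,y_k)\to\bar w$ and $x_k\in C(p_k)$ with $f(p_k,x_k)\in y_k-K$ and $(p_k,x_k)\notin W$. By (A2), $x_k\to x\in C(\bar p)$ along a subsequence. By (A1) and the closedness of $K$, we have $f(\bar p,x)\in\bar y-K$. Since $\bar y$ is efficient, $f(\bar p,x)=\bar y$, and so $x=\bar x$ by (A3). This contradicts $(p_k,x_k)\notin W$.

Now let $(p,y)\in V\cap\operatorname{gph}F$, say $y=f(p,x)$ with $x\in C(p)$. By (7) we have $(p,x)\in\Gamma$, so $(p,y)\in\Phi(\Gamma)$. If $x'\in C(p)$ and $f(p,x')\in y-K$, then also $(p,x')\in\Gamma$, and (5) forces $x'=x$. Thus $y\in\mathcal F(p)$. Since $\operatorname{gph}\mathcal F$ and $\Phi(\Gamma)$ both lie in $\operatorname{gph}F$, this proves (6). □

To pass to limiting normals we need the following form of the sum rule.

**Lemma 3.1** *Let $\Omega\subset\mathbb R^d$ be closed, and let $h:\mathbb R^d\to\mathbb R^s$ be Lipschitz around a point $a\in\Omega$. Suppose that $a_k\xrightarrow{\Omega}a$, $(a_k^*,y_k^*)\to(a^*,y^*)$, $0<\varepsilon_k\to0$, and*

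$$\langle a_k^*,v-a_k\rangle-\langle y_k^*,h(v)-h(a_k)\rangle\le\varepsilon_k\|v-a_k\|\quad\text{for all }v\in\Omega\text{ near }a_k. \tag{8}$$

*Then $a^*\in D^*h(a)(y^*)+N(a,\Omega)$.*

*Proof* Let $h$ be $\ell$-Lipschitz on an open neighborhood of $a$, and fix a large $k$. Choose a ball $B=B_r(a_k)$ in that neighborhood, with $0<r\le\varepsilon_k$, such that (8) holds on $\Omega\cap B$. Put $\varphi(u):=\langle y_k^*,h(u)\rangle-\langle a_k^*,u\rangle$. For $j\in\mathbb N$, minimize

$$\varphi(u)+j\|u-v\|^2+\frac{2\varepsilon_k}{r}\|v-a_k\|^2\quad\text{over }(u,v)\in B\times(\Omega\cap B).$$

The minimum is at most $\varphi(a_k)$, and $\varphi$ is bounded on $B$. Hence, as $j\to\infty$, every cluster point of minimizers has the form $(v,v)$, where by (8)

$$\frac{2\varepsilon_k}{r}\|v-a_k\|^2\le\varphi(a_k)-\varphi(v)\le\varepsilon_k\|v-a_k\|.$$

Thus $\|v-a_k\|\le r/2$. So for some $j$ there is a minimizer $(u_k,v_k)$ with both components interior to $B$. Set

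$$u_k^*:=a_k^*-2j(u_k-v_k),\qquad v_k^*:=2j(u_k-v_k)-\frac{4\varepsilon_k}{r}(v_k-a_k).$$

Varying $u$ and $v$ separately and expanding the squares gives

$$\langle u_k^*,u-u_k\rangle-\langle y_k^*,h(u)-h(u_k)\rangle\le j\|u-u_k\|^2\qquad(u\in B),$$

$$\langle v_k^*,v-v_k\rangle\le(j+2\varepsilon_k/r)\|v-v_k\|^2\qquad(v\in\Omega\cap B).$$

Therefore $u_k^*\in\hat D^*h(u_k)(y_k^*)$ and $v_k^*\in\hat N(v_k,\Omega)$.

Now let $k\to\infty$. We have $u_k,v_k\to a$ and $\|u_k^*+v_k^*-a_k^*\|\le4\varepsilon_k$, while $\|u_k^*\|\le\ell\|y_k^*\|$ by Proposition 2.1(b). Along a subsequence, then, $u_k^*\to u^*\in D^*h(a)(y^*)$ and $v_k^*\to a^*-u^*\in N(a,\Omega)$. □

We can now prove Xue's theorem.

**Theorem 3.1** *Assume* (A1)–(A4). *The following hold for every $y^*\in\mathbb R^s$.*

(i) *We have*

$$D^*\mathcal F(\bar w)(y^*)=D^*F(\bar w)(y^*)\subset\bigcup_{(p^*,x^*)\in D^*f(\bar z)(y^*)}\big[p^*+D^*C(\bar z)(x^*)\big], \tag{9}$$

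$$\bigcup_{(p^*,x^*)\in\hat D^*f(\bar z)(y^*)}\big[p^*+\hat D^*C(\bar z)(x^*)\big]\subset\hat D^*F(\bar w)(y^*)=\hat D^*\mathcal F(\bar w)(y^*). \tag{10}$$

*If $f$ and $C$ are regular at $\bar z$, then $\mathcal F$ is regular at $\bar w$ and* (9) *is an equality.*

(ii) *If $f$ is Fréchet differentiable at $\bar z$, then*

$$\hat D^*\mathcal F(\bar w)(y^*)=\hat D^*F(\bar w)(y^*)=\nabla_pf(\bar z)^*y^*+\hat D^*C(\bar z)\big(\nabla_xf(\bar z)^*y^*\big). \tag{11}$$

(iii) *If $f$ is strictly differentiable at $\bar z$, then*

$$D^*\mathcal F(\bar w)(y^*)=D^*F(\bar w)(y^*)\subset\nabla_pf(\bar z)^*y^*+D^*C(\bar z)\big(\nabla_xf(\bar z)^*y^*\big). \tag{12}$$

*If also $C$ is regular at $\bar z$, then $\mathcal F$ is regular at $\bar w$ and* (12) *is an equality.*

*Proof* Normal cones are local. Hence (6) gives all the equalities between coderivatives of $\mathcal F$ and $F$, and the normal cones to $\Gamma$ and $\operatorname{gph}C$ agree at $\bar z$. By (5) and (6), for every $z\in\Gamma$ with $\Phi(z)\in V$, the inclusion $q^*\in\hat D^*F(\Phi(z))(y^*)$ is equivalent to

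$$\langle q^*,p'-p\rangle-\langle y^*,f(z')-f(z)\rangle\le o(\|z'-z\|)\quad\text{as }z'\xrightarrow{\Gamma}z. \tag{13}$$

(i) Let $q^*\in D^*F(\bar w)(y^*)$. By (5) and (6), there are $z_k\xrightarrow{\Gamma}\bar z$ and $(q_k^*,y_k^*)\to(q^*,y^*)$ with $q_k^*\in\hat D^*F(\Phi(z_k))(y_k^*)$. By (13), Lemma 3.1 applies with $h=f$, $\Omega=\Gamma$, $a_k=z_k$, $a_k^*=(q_k^*,0)$ and $\varepsilon_k=1/k$. It yields $(p^*,x^*)\in D^*f(\bar z)(y^*)$ with $(q^*-p^*,-x^*)\in N(\bar z,\Gamma)$. This is (9).

If $(p^*,x^*)\in\hat D^*f(\bar z)(y^*)$ and $(q^*-p^*,-x^*)\in\hat N(\bar z,\Gamma)$, then adding (4) to the inequality that defines the normal gives (13) at $\bar z$. This is (10).

If $f$ and $C$ are regular, the unions in (9) and (10) coincide. Since $\hat D^*F\subset D^*F$, all the sets in (9) and (10) are then equal.

(ii) At $z=\bar z$, the left side of (13) equals

$$\langle q^*-\nabla_pf(\bar z)^*y^*,\,p'-\bar p\rangle-\langle\nabla_xf(\bar z)^*y^*,\,x'-\bar x\rangle+o(\|z'-\bar z\|).$$

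So (13) holds exactly when $q^*-\nabla_pf(\bar z)^*y^*\in\hat D^*C(\bar z)(\nabla_xf(\bar z)^*y^*)$.

(iii) Combine (i) with Proposition 2.1(c). □

In [14], equality in (12) is obtained when $C$ is regular or $\nabla f(\bar z)$ is surjective. Neither condition is needed.

**Corollary 3.1** *Assume* (A1)–(A4). *If $f$ is strictly differentiable at $\bar z$, then* (12) *is an equality for every $y^*$.*

*Proof* Put $x^*:=\nabla_xf(\bar z)^*y^*$, take $p^*\in D^*C(\bar z)(x^*)$, and let $q^*:=p^*+\nabla_pf(\bar z)^*y^*$. Choose $z_k\xrightarrow{\Gamma}\bar z$ and $z_k^*\in\hat N(z_k,\Gamma)$ with $z_k^*\to(p^*,-x^*)$. For $z\in\Gamma$,

$$\langle(q^*,-y^*),\Phi(z)-\Phi(z_k)\rangle=\langle(p^*,-x^*),z-z_k\rangle-\langle y^*,f(z)-f(z_k)-\nabla f(\bar z)(z-z_k)\rangle.$$

By the choice of $z_k^*$ and strict differentiability, there are positive $\delta_k\to0$ such that the right side is at most $\delta_k\|z-z_k\|$ for $z\in\Gamma$ near $z_k$. By (5), it is then at most $L\delta_k\|\Phi(z)-\Phi(z_k)\|$. Lemma 3.1, with $h=0$ and the compact set $\Omega=\Phi(\Gamma)$, gives $(q^*,-y^*)\in N(\bar w,\Phi(\Gamma))$. By (6), $q^*\in D^*F(\bar w)(y^*)$. □

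The next two examples justify the form of (A1) and (A2). In both, $n=s=1$, $K=\mathbb R_+$, $\bar z=0$ and $\bar y=0$.

*Example 3.1* (Continuity cannot be omitted) Let $m=1$ and $C(p)=\{0,1\}$. Put $f(p,x)=0$ for $x<1/2$. For $x\ge1/2$, put $f(0,x)=1$ and $f(p,x)=-1$ when $p\ne0$. Then $f$ is constant near $\bar z$, $C$ is compact everywhere, and (A2)–(A4) hold.

We have $\mathcal F(0)=\{0\}$ and $\mathcal F(p)=\{-1\}$ for $p\ne0$. Thus $\bar w$ is isolated in $\operatorname{gph}\mathcal F$, and both coderivatives of $\mathcal F$ at $\bar w$ have the value $\mathbb R$. The right sides of (9), (11) and (12) all equal $\{0\}$.

*Example 3.2* (Closedness cannot be omitted) Let $m=2$, $p=(a,b)$, $f(p,x)=b+|a|$, and $Q=\{p\mid b+|a|>0\}\cup\{0\}$. Put $C(p)=\{0\}$ on $Q$ and $C(p)=\emptyset$ elsewhere. Then $C$ is compact at each point of its domain, and (A1), (A3) and (A4) hold. All values of $\mathcal F$ are nonnegative, so $0\in D^*\mathcal F(\bar w)(1)$.

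Every nonzero point of $Q$ is interior, and $Q$ contains the rays through $(0,1)$ and $(\pm2,-1)$, which positively span the plane. Hence $N(0,Q)=\{0\}$, and $D^*C(\bar z)(x^*)=\{0\}$ for all $x^*$. By (4), every element of $D^*f(\bar z)(1)$ has $b$-component $1$. So the union in (9) does not contain $0$ when $y^*=1$.

*Remark 3.2* In the preprint [7, Theorem 4.1], an estimate of the form (9) is stated under a domination property and the Aubin property of $C$. These do not replace (A4). Take $C(p)=[0,1]$, $f(p,x)=(x,x)$, $K=\mathbb R^2_+$ and $\bar z=0$. Then (A1)–(A3) hold, $C$ is constant, and $F(p)\subset\mathcal F(p)+K$. For $y^*=(-1,0)$ we have $D^*\mathcal F(\bar w)(y^*)=\{0\}$, whereas the union in (9) is $D^*C(\bar z)(-1)=\emptyset$.

Recall that $\mathcal F$ has the Aubin property at $\bar w$ if, for some $\kappa>0$ and some neighborhood $Y$ of $\bar y$,

$$\mathcal F(p')\cap Y\subset\mathcal F(p)+\kappa\|p'-p\|B_1(0)\quad\text{for all }p,p'\text{ near }\bar p.$$

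**Corollary 3.2** *Assume* (A1)–(A4). *Then $\mathcal F$ has the Aubin property at $\bar w$ if and only if $\operatorname{dist}(\bar x,C(p))\to0$ as $p\to\bar p$.*

*Proof* Let $P$ be the projection of $\Gamma$ onto $\mathbb R^m$. By (5), $\Gamma$ and $\Phi(\Gamma)$ are graphs of Lipschitz maps on $P$. Hence the distance condition is equivalent to $\bar p\in\operatorname{int}P$.

If $\bar p\in\operatorname{int}P$, then by (6) the graph of $\mathcal F$ agrees near $\bar w$ with that of a Lipschitz map defined around $\bar p$. This gives the Aubin property. Conversely, the Aubin property implies $\operatorname{dist}(\bar y,\mathcal F(p))\to0$ as $p\to\bar p$, and then (6) shows that $p\in P$ for all $p$ near $\bar p$. □

## 4 Coderivatives of the solution map

Proposition 3.1 also determines $S$ near the reference point.

**Theorem 4.1** *Assume* (A1)–(A4). *Then $\operatorname{gph}S$ and $\operatorname{gph}C$ coincide near $\bar z$. In particular, for every $x^*\in\mathbb R^n$,*

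$$D^*S(\bar z)(x^*)=D^*C(\bar z)(x^*),\qquad\hat D^*S(\bar z)(x^*)=\hat D^*C(\bar z)(x^*).$$

*Proof* By (3), $\operatorname{gph}S\subset\operatorname{gph}C$. If $z\in\operatorname{gph}C$ is close to $\bar z$, then $\Phi(z)\in V\cap\operatorname{gph}F$. By (6), $f(z)\in\mathcal F(p)$, that is, $x\in S(p)$. □

The upper estimates in [14, Theorem 4.1(ii), (iii)] are unions that contain $D^*C(\bar z)(x^*)$. Under (A1)–(A4) they therefore follow from Theorem 4.1, without the additional qualification conditions imposed there.
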